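# Gradually Evolving Bandits Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with two-point bandit feedback, where the regret is to be bounded by the deviation $D$ of the loss functions and not by the number of rounds $T$. Chiang, Lee and Lu (2013) obtained regrets of $O(n^2\sqrt{D+\ln T})$ for convex losses and $O(n^2\ln(D+\ln T))$ for strongly convex losses in dimension $n$. Their results and the later improvements require smooth losses, and smoothness has been regarded as necessary. We show that it can be dropped while the leading dependence on $n$ is made optimal. For arbitrary Lipschitz convex losses, we achieve an expected regret of $O(\sqrt{nD}+n^3)$ on well-rounded feasible sets and $O(\sqrt{nD}+n^4)$ on general ones. For Lipschitz strongly convex losses on well-rounded sets, we achieve $O(n\ln(2n+D))$. Neither bound depends on $T$, and the algorithms need to know neither $T$ nor $D$.

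**Keywords:** Online Convex Optimization, Regret, Deviation, Two-Point Bandit, Nonsmooth Losses.

## 1. Introduction

In the two-point bandit problem of Agarwal et al. (2010), a player faces convex loss functions $f_1,\dots,f_T$ on a convex set $\mathcal K\subseteq\mathbb R^n$. In round $t$ she picks two actions, sees the value of $f_t$ at each, and pays the average. Her regret is her total payment minus the total loss of the best fixed action. For Lipschitz losses, the optimal worst-case regret is of order $\sqrt{nT}$ (Duchi et al., 2015; Shamir, 2017).

One hopes to do better when the losses change slowly. Chiang et al. (2012) measured the change by the *deviation*, also called the gradient variation. We write it as

$$D=\sum_{t=2}^T \operatorname{Lip}(f_t-f_{t-1})^2, \tag{1}$$

where $\operatorname{Lip}$ is the Lipschitz constant on $\mathcal K$. For differentiable losses, each summand equals the usual $\sup_x|\nabla f_t(x)-\nabla f_{t-1}(x)|^2$. With gradient feedback and smooth losses, they obtained a regret of $O(\sqrt D)$.

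Chiang, Lee and Lu (2013) carried this over to two-point feedback. Their regrets are $O(n^{3/2}\sqrt D)$ for linear losses, $O(n^2\sqrt{D+\ln T})$ for smooth convex losses, and $O(n^2\ln(D+\ln T))$ for smooth strongly convex losses. Yu et al. (2026) improved the last two to $\tilde O(n^{3/2}\sqrt D)$ and $O(n\ln(nD))$, which are the best published bounds we know. Wang et al. (2026) bounded the regret by the error of given gradient predictions, again for smooth losses.

Nonsmooth losses can also have small deviation. Examples are an unknown polyhedral function plus a drifting linear term, and a sum of hinge losses with slowly changing weights. For these, the works above offer only the worst-case bounds $O(\sqrt{nT})$ and $O(n\ln T)$. Even with gradient feedback, the bound of Zhao et al. (2025) for Hölder-smooth losses becomes $O(\sqrt T)$ in the nonsmooth case.

Smoothness is in fact usually described as necessary (Chiang et al., 2012, 2013; Yang et al., 2014). When all losses are equal, bounded regret gives an optimization error of $O(1/T)$, which appears to contradict the $\Omega(1/\sqrt T)$ lower bound for nonsmooth optimization. That lower bound, however, needs a dimension that grows with $T$. It leaves room for a bound with an additive polynomial in $n$.

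We prove such a bound under two-point feedback. Let the losses be $G$-Lipschitz and fixed in advance, and let $\mathcal K$ lie between centered balls of radii $r$ and $R$. For convex losses (Theorem 10), our expected regret is

$$O\!\left(R\sqrt{nD}+GR\,n^3\min\{R/r,\,n\}\right).$$

For $H$-strongly convex losses (Theorem 12), it is

$$O\!\left(\frac{nG^2}{H}\ln\Big(\frac{2nR}{r}+\frac D{G^2}\Big)\right).$$

The hidden constants are absolute. The first bound lowers the coefficient of $\sqrt D$ by a factor of $n$ compared with Yu et al. (2026), for a larger class of losses. Since $D\le4G^2T$, the worst-case lower bound shows that the coefficient $\sqrt n$ is optimal. The second bound attains their strongly convex rate without smoothness.

We do not claim that the additive term in the first bound is optimal. For smooth losses and constant $G,R,r$, that bound improves on $n^{3/2}\sqrt D$ only once $D$ exceeds order $n^3$. Some polynomial term is unavoidable, because the case $D=0$ contains nonsmooth minimization from function values (Kerger, 2026; Zhang et al., 2026).

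Two difficulties have to be overcome. First, the earlier algorithms keep a prediction of the gradient and refresh one coordinate per round. The prediction is about $n$ rounds old, which costs a factor of $n$. We keep no prediction. We measure one slope and, in the very next round, may take a long temporary step down that slope. The gain from this step pays for the variance of the gradient estimates. Second, the step may cross a kink of the loss or the boundary of $\mathcal K$, and then gain nothing. We therefore probe for curvature at a random scale tied to the measured slope, and shorten future steps in the directions where curvature is found. A bounded potential pays for all the failed steps.

Several ingredients come from earlier work:

- Bubeck et al. (2019) gained from slow change by biasing play toward recent observations. Hsieh et al. (2020) used extrapolation steps longer than the update steps.
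- Gaussian estimates of gradients and Hessians, the convex extension by the gauge, and restarting after negative regret appear in one-point bandit algorithms (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026).
- Changing the metric at kinks goes back to Shor (1985). Cai et al. (2026) removed a factor $\ln T$ in online inverse optimization by a self-normalized update and the potential $\operatorname{tr}Q^{-1/2}$. We use their potential.
- Our update on a cone is related to the rescaled perceptron (Dunagan and Vempala, 2008) and to conic forms of Blackwell approachability (Abernethy et al., 2011; Grand-Clément and Kroer, 2021).

As in Chiang et al. (2013), one meta algorithm yields all the results.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For $Q\succ0$, let $\langle a,b\rangle_Q=a^\top Qb$ and $|a|_Q^2=\langle a,a\rangle_Q$. The letter $C$ denotes an absolute constant that may change between occurrences.

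The set $\mathcal K$ is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$. The losses $f_t:\mathcal K\to\mathbb R$ are convex, $G$-Lipschitz, and fixed before the game. The player picks $w_t,w_t'\in\mathcal K$ and observes $f_t(w_t)$ and $f_t(w'_t)$ exactly. Her expected regret is

$$\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\Big(\tfrac12\big(f_t(w_t)+f_t(w_t')\big)-f_t(u)\Big).$$

A function $f$ is $H$-strongly convex if $f-\frac H2|\cdot|^2$ is convex. We allow $H=0$ until Section 5.

Except in the statements of Theorems 10 and 12, we rescale so that $G=R=1$, and we put $L=7/r\ge7$. The rescaling replaces $r,D,H$ by $r/R$, $D/G^2$, $HR/G$, and divides the regret by $GR$. We assume that $T$ is even, since an unpaired last round adds at most $2$.

We need three propositions, which are proved in Appendices A to C. The first is a variant of the extension used by Fokkema et al. (2024). Let

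$$\gamma(x)=\min\{s\ge1:x\in s\mathcal K\},\qquad \pi(x)=x/\gamma(x)\in\mathcal K.$$

**Proposition 1.** *Let $f:\mathcal K\to\mathbb R$ be convex and $1$-Lipschitz, and let $y\in\mathcal K$. Then*

$$F(x)=\gamma(x)\big(f(\pi(x))-f(y)\big)+3(\gamma(x)-1)$$

*is convex and $L$-Lipschitz on $\mathbb R^n$. Moreover, $F(x)\ge f(\pi(x))-f(y)$, with equality on $\mathcal K$.*

Playing the two actions $y$ and $\pi(x)$ reveals $F(x)$. The next proposition says that two actions can also reveal a directional derivative, up to a small error.

**Proposition 2.** *Let $x\in\mathcal K$ and $0<\delta\le1$, and put $\alpha=\delta r/(2\sqrt n)$ and $h=\delta\alpha/n^2$. Draw $y$ uniformly from $(1-\delta)x+[-\alpha,\alpha]^n$. Then $|y-x|\le2\delta$ and $y+(\delta r/2)\mathbb B\subseteq\mathcal K$. For a convex $1$-Lipschitz $f$ and $p\ne0$, define the slope*

$$\operatorname{sl}(f,p)=\frac{|p|}{2h}\Big(f\big(y+hp/|p|\big)-f\big(y-hp/|p|\big)\Big).$$

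*There is a function $\zeta_f(y)\in[0,2]$ with $\mathbb E\,\zeta_f(y)\le\delta$ such that, almost surely, $\nabla f(y)$ exists and*

$$|\operatorname{sl}(f,p)-\langle\nabla f(y),p\rangle|\le\zeta_f(y)\,|p|\quad\text{for all }p\neq0.$$

To *measure* a slope means to play the two points in its definition.

The third proposition concerns the nonlinear part of a convex function at scale $s$. Let $\mathbb E_{\mathcal N}$ denote expectation over a standard Gaussian $z\in\mathbb R^n$, and let

$$k=k(z)=1+|z|^2/n,\qquad \kappa=\mathbb E_{\mathcal N}k^2=4+2/n\le6.$$

We have $k\ge2|z|/\sqrt n$, $|k-2/n|\le k$, and $\mathbb E_{\mathcal N}k^4\le C$. Let $\mathcal T$ be the distribution with density $k^2/\kappa$ relative to the standard Gaussian.

**Proposition 3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, Lipschitz, and differentiable at $0$, with $\varphi(0)=0$. Let $\psi(w)=\varphi(w)-\langle\nabla\varphi(0),w\rangle\ge0$. For $s>0$, define*

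$$m(s)=\frac{\mathbb E_{\mathcal N}\psi(sz)}s,\qquad \bar a(s)=\frac{\mathbb E_{\mathcal N}[\varphi(sz)(k-2/n)z]}{2s},\qquad N(s)=\frac{\mathbb E_{\mathcal N}[\varphi(sz)(zz^\top-I)]}s.$$

*(a) The function $m$ is nondecreasing. For standard Gaussian $z$ and uniform $e\in\{-1,1\}^n$,*
$$\|\psi(sz)\|_4\le Cs\,m(4s),\qquad \|\psi(se)\|_4\le Cs\,m(8s).$$

*(b) $N(s)=\mathbb E_{\mathcal N}[\nabla\varphi(sz)z^\top]\succeq0$, and $\operatorname{tr}N(s)\ge m(s)$.*

*(c) For every $w\in\mathbb R^n$,*
$$\varphi(w)\ge\langle\bar a(s),w\rangle+|N(s)w|/\sqrt n-Cs\,m(8s).$$

## 3. Meta Algorithm

We group the rounds into *blocks*, where block $b$ consists of rounds $2b-1$ and $2b$. Blocks are numbered from the start of the game. Within a block, we write $f=f_{2b-1}$ and $f'=f_{2b}$, and we usually omit the index $b$.

The Meta algorithm takes a center $x_0\in\mathcal K$, a learning rate $\eta$, and a radius $\rho$. It lifts each $x\in\mathcal K$ to $\tilde x=(x-x_0,\rho)\in\mathbb R^{n+1}$, and works in the closed convex cone

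$$\mathcal C=\{s\tilde x:s\ge0,\ x\in\mathcal K\}.$$

We set

$$\beta=C_1n\eta,\qquad \tau=\frac{\eta}{3\rho\sqrt n},\qquad\text{and require}\qquad \frac\eta\rho\le\frac{c_1}{n^2L}. \tag{2}$$

The absolute constants $C_1$ and $c_1\le1/10$ are fixed at the end of this section. The constants in Lemmas 4 to 8 do not depend on them. For a symmetric matrix $P$, let $W(P)=\|(P-I)_+\|_F^2$, where $(\cdot)_+$ is the positive part.

---

**Algorithm 1.** Meta$(x_0,\eta,\rho)$

Start with $Z=Z_0:=(0,\rho)$, $Q=I_{n+1}$, and $\Gamma=0$. In block $b$:

1. Let $x\in\mathcal K$ be the point for which $Z$ is a positive multiple of $\tilde x$. Put
$$J=\big[\,I_n,\ -(x-x_0)/\rho\,\big],\qquad P=Q^{-1},\qquad S=(JPJ^\top)^{1/2}.$$

2. Draw $y$ as in Proposition 2, with $\delta=\big(b^2nL(1+\beta)(1+\|Q\|)\big)^{-1}$. Independently draw a uniform $e\in\{-1,1\}^n$, a vector $z\sim\mathcal T$, and an integer $j\ge0$ with probabilities $\frac78\,8^{-j}$.

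3. In round $2b-1$, measure $v=\operatorname{sl}(f,Se)$. Put $\sigma=2^j(\beta|v|+\delta)$.

4. Let $F$ be the extension in Proposition 1 for $f'$ and $y$, and write $\varphi(w)=F(y+Sw)$. In round $2b$, choose one of three moves uniformly at random.
   - *Repeat.* Measure $v'=\operatorname{sl}(f',Se)$. Set $g=(v+2v')e$ and $M=0$.
   - *Descend.* Play $\pi(y-\beta vSe)$ as both actions. Set $g=ve$ and $M=0$.
   - *Probe.* Play $y$ and $\pi(y+\sigma Sz)$. Set
$$\xi=\frac{\kappa\,\varphi(\sigma z)}{\sigma k^2},\qquad g=ve+\tfrac12\xi(k-2/n)z,\qquad M=\tau\xi(zz^\top-I).$$

5. Compute
$$Q_+=Q+J^\top S^{-1}MS^{-1}J,\qquad \Gamma_+=\Gamma+2\eta^2|g|^2/\rho^2,$$
$$Z_+=\arg\min_{Y\in\mathcal C}\big|Y-Z+\eta Q_+^{-1}J^\top S^{-1}g\big|_{Q_+},$$
and replace $(Z,Q,\Gamma)$ by $(Z_+,Q_+,\Gamma_+)$.

6. *Halt* if $|Z-Z_0|\ge\rho/2$ or $\Gamma+W(Q^{-1})\ge1$.

---

The Descend move uses a rate $\beta$ of order $n\eta$, but its displacement is not carried into the next block. The purpose of the lifting is that

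$$JZ=0,\qquad J\tilde u=u-x\quad\text{for all }u\in\mathcal K. \tag{3}$$

In particular, changing the metric leaves $QZ$ unchanged. The following lemma, proved in Appendix D, shows that all steps are well defined.

**Lemma 4.** *In every block that Meta plays,*

$$\|P\|\le2,\quad \|J\|^2\le2,\quad \|S\|\le2,\quad \|S^{-1}\|^2\le\|Q\|,\quad \|M\|_F\le\tfrac12,\quad \Gamma_+\le2.$$

*The matrix $O=S^{-1}JP^{1/2}$ satisfies $OO^\top=I_n$, and*

$$Q_+=Q^{1/2}(I+O^\top MO)Q^{1/2}\succeq Q/2\succeq I/4.$$

We first analyze one block. Let $\mathbb E_b$ denote expectation given the earlier blocks and $y$. Put $\bar g=\mathbb E_bg$ and $\bar M=\mathbb E_bM$. We regard $v'$ as defined whichever move is chosen, and we take $\psi,m,\bar a,N$ from Proposition 3 for the function $\varphi$ of step 4. Define

$$\nu^2=\mathbb E_bv^2,\qquad \Delta=\mathbb E_b(v-v')^2,\qquad \mu^2=\mathbb E_b\,m(\sigma)^2,$$
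$$\zeta=2\sqrt n\max\{\zeta_f(y),\zeta_{f'}(y)\},\qquad \Psi=\nu^2+\Delta+\mu^2+\zeta^2.$$

Thus $\nu$ measures the slope, $\Delta$ its change in time, $\mu$ the nonlinearity, and $\zeta$ the measurement error.

With $a=S\nabla f(y)$ and $a'=S\nabla f'(y)=\nabla\varphi(0)$, Proposition 2 gives

$$|v-\langle a,e\rangle|\le\zeta,\qquad |v'-\langle a',e\rangle|\le\zeta,\qquad \zeta\le4\sqrt n,\qquad \mathbb E[\zeta\mid\text{past}]\le4\sqrt n\,\delta. \tag{4}$$

Here "past" means the earlier blocks. Let $D_b=|\nabla f(y)-\nabla f'(y)|^2$. Then $D_b\le4$ and $\sum_bD_b\le D$. By (4), $\Delta\le2|a-a'|^2+8\zeta^2\le8D_b+8\zeta^2$, so

$$\mathbb E[\Delta_b\mid\text{past}]\le8\,\mathbb E[D_b\mid\text{past}]+128/b^2. \tag{5}$$

The next lemma, proved in Appendix E, bounds the second moments of the estimates. It also shows that nonlinearity makes the metric grow on average.

**Lemma 5.** *We have $\mathbb E_b|g|^2\le Cn\Psi$ and $\mathbb E_b\|M\|_F^2\le C\tau^2n^2\Psi$. Moreover, $\bar M\succeq0$ and*
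$$\mu^2\le 3L\sqrt n\,\operatorname{tr}(S\bar M)/\tau.$$

Fix a comparator $u\in\mathcal K$. Let $\mathcal R_b$ be the regret against $u$ in the two rounds of block $b$, and let $w=S^{-1}(u-x)$. Our key lemma, proved in Appendix F, bounds $\mathcal R_b$ with two negative terms. The one involving $\bar M$ comes from convexity, and the one involving $\Psi$ comes from the Descend move.

**Lemma 6.** *If the losses are $H$-strongly convex with $H\ge0$, then*

$$\mathbb E_b\mathcal R_b+\frac H2|y-u|^2\le-\langle\bar g,w\rangle-\frac{|\bar Mw|}{\tau\sqrt n}-\frac\beta{12}\Psi+C\beta(\Delta+\mu^2)+\varepsilon_b,$$

*where $\mathbb E[\varepsilon_b\mid\text{past}]\le C/b^2$.*

We now sum over a *run* of Meta. A run lasts until Meta halts, the game ends, or it is interrupted between blocks by a rule that depends only on the past. For the rest of this section, sums range over the blocks of the run, and expectations are conditional on the history before it. Whether a block belongs to the run is known before that block starts. Hence, inside an expected sum, each term may be replaced by its conditional expectation.

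The next two lemmas are proved in Appendices G and H. The first handles the terms that involve $w$, and the second bounds the total nonlinearity.

**Lemma 7.**
$$\mathbb E\sum\Big(-\langle\bar g,w\rangle-\frac{|\bar Mw|}{\tau\sqrt n}\Big)\le\frac{|u-x_0|^2}\eta-\frac{\rho^2}{64\eta}\Pr[\text{halt}]+Cn\eta\,\mathbb E\sum\Psi.$$

**Lemma 8.**
$$\mathbb E\sum\mu^2\le CLn^2\Big(\frac\rho\eta+\frac\eta\rho\,\mathbb E\sum\Psi\Big).$$

Sum Lemma 6 over the run and apply Lemmas 7 and 8. By (2), the total coefficient of $\mathbb E\sum\Psi$ is at most

$$Cn\eta-\frac\beta{12}+C\beta Ln^2\frac\eta\rho\ \le\ \beta\Big(\frac C{C_1}-\frac1{12}+Cc_1\Big).$$

We fix $C_1$ large enough and $c_1$ small enough that this is negative. The remaining contribution of Lemma 8 is $C\beta Ln^2\rho/\eta=CC_1n^3L\rho$. This proves the following.

**Theorem 9.** *There is an absolute constant $C_2$ such that, under (2), every run of Meta on $H$-strongly convex losses, $H\geq 0$, satisfies for every $u\in\mathcal K$*

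$$\mathbb E\sum\Big(\mathcal R_b+\frac H2|y_b-u|^2\Big)\le\frac{|u-x_0|^2}\eta+C_2n^3L\rho-\frac{\rho^2}{64\eta}\Pr[\text{halt}]+C_2\,\mathbb E\sum\big(n\eta\Delta_b+b^{-2}\big).$$

Halting thus earns a credit of $\rho^2/(64\eta)$. The next two sections spend this credit in different ways.

## 4. Convex Loss Functions

For convex losses, including linear ones, the credit pays for restarting Meta. To tune $\eta$ without knowing $D$, let $\hat\Delta_b=3(v-v')^2$ if block $b$ uses the Repeat move, and $\hat\Delta_b=0$ otherwise. The player observes $\hat\Delta_b$, and $\mathbb E_b\hat\Delta_b=\Delta_b$. Since $|v|,|v'|\le|Se|\le2\sqrt n$, we also have $\hat\Delta_b\le48n$.

Put

$$\eta_0=\frac{\min\{c_1,\,1/(16C_2)\}}{n^3L},\qquad \eta_i=2^{-i}\eta_0.$$

The algorithm works in stages $i=0,1,\dots$. In stage $i$ it runs Meta$(0,\eta_i,16)$ and starts a new run whenever one halts. The stage ends, interrupting the current run, as soon as its sum of $\hat\Delta_b$ exceeds $1/(n\eta_i^2)$. Because $48n\le1/(n\eta_0^2)$, this sum never exceeds $2/(n\eta_i^2)$.

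Condition (2) holds for every run, and we have $|u|\le1$ and $16C_2n^3L\le1/\eta_i$. By Theorem 9, the conditional expected regret of a run in stage $i$ is at most the conditional expectation of

$$\frac{2-4\cdot\mathbf 1[\text{the run halts}]}{\eta_i}+C_2\sum_{b\text{ in the run}}\big(n\eta_i\hat\Delta_b+b^{-2}\big). \tag{6}$$

There are at most $T$ runs, so the total expected regret is at most the expected sum of (6) over all runs.

In each stage, every run except possibly the last one halts. Apart from the terms $b^{-2}$, the sum of (6) over stage $i$ is therefore at most $(2+2C_2)/\eta_i$. If $i^*$ is the last stage begun, a geometric sum bounds the expected regret by $C\,\mathbb E[1/\eta_{i^*}]+C$.

Either $i^*=0$, or stage $i^*-1$ exceeded its threshold. Hence

$$\frac1{\eta_{i^*}}\le\frac1{\eta_0}+2\Big(n\sum_b\hat\Delta_b\Big)^{1/2}.$$

By (5), $\mathbb E\sum_b\hat\Delta_b\le8D+C$. Jensen's inequality now gives an expected regret of at most $C(\sqrt{nD}+n^3L)$.

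When $r<1/n$, we first change coordinates. By John's theorem, there are a point $c$ and an ellipsoid $\mathcal E=\{x:x^\top Ax\le1\}$ with $c+\mathcal E\subseteq\mathcal K\subseteq c+n\mathcal E$. Consider the map

$$x\mapsto(I+A/n^2)^{1/2}(x-c).$$

The image of $\mathcal K$ contains $\frac1n\mathbb B$ and lies in $\sqrt5\,\mathbb B$. The inverse map is $1$-Lipschitz, so neither $G$ nor $D$ increases. In these coordinates, the ratio of the radii is $\sqrt5\,n$. Undoing the normalization gives the following.

**Theorem 10.** *For convex $G$-Lipschitz losses with deviation $D$, the algorithm of this section, which knows neither $D$ nor $T$, has expected regret at most*

$$C\Big(R\sqrt{nD}+GR\,n^3\min\{R/r,\,n\}\Big),$$

*where $C$ is an absolute constant.*

## 5. Strongly Convex Loss Functions

Now suppose that the losses are $H$-strongly convex for a known $H>0$. We may take $R=\max_{x\in\mathcal K}|x|$ before normalizing. Strong convexity and the Lipschitz bound give $\operatorname{diam}\mathcal K\le2/H$, so $H\le2$.

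Here the credit pays for switching to ordinary two-point gradient descent, which we call Plain$(x_0,\eta)$. It starts at $x=x_0$. In block $b$, it draws $y$ as in Proposition 2 with $\delta=1/(nb^2)$, and draws a uniform $e\in\{-1,1\}^n$. It measures $v=\operatorname{sl}(f,e)$ and $v'=\operatorname{sl}(f',e)$, and replaces $x$ by the Euclidean projection of $x-\eta(v+v')e$ onto $\mathcal K$. The standard analysis, included in Appendix I, gives the following.

**Lemma 11.** *Over at most $\ell$ blocks, Plain$(x_0,\eta)$ satisfies*

$$\mathbb E\sum\Big(\mathcal R_b+\frac H2|y_b-u|^2\Big)\le\frac{|u-x_0|^2}{2\eta}+12n\eta\ell+C\sum b^{-2}.$$

Our algorithm again works in stages $i=0,1,\dots$, but now stage $i$ has $2^i$ blocks. Its center $o_i$ is the average of the points $y_b$ of stage $i-1$, with $o_0=0$. Define $\eta_i$ and $\rho_i$ by

$$\eta_i=\frac8{H2^i},\qquad \frac{\rho_i^2}{64\eta_i}=\frac{96n}H.$$

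Let $i_0$ be the least integer with $2^{i_0}\ge n^5L^2/c_1^2$.

- In a stage $i<i_0$, run Plain$(o_i,\eta_i)$.
- In a stage $i\ge i_0$, run Meta$(o_i,\eta_i,\rho_i)$. If it halts, finish the stage with Plain$(o_i,\eta_i)$.

Since $\eta_i/\rho_i\le(n2^i)^{-1/2}$, condition (2) holds for all $i\ge i_0$.

The term $12n\eta_i2^i$ in Lemma 11 equals $96n/H$, which is exactly the credit for halting. Let $Y_i=\sum_{b\text{ in stage }i}|y_b-u|^2$. Theorem 9, Lemma 11 and (5) give

$$\mathbb E\Big[\sum_{b\text{ in stage }i}\mathcal R_b+\frac H2Y_i\Big]\le\frac{2\,\mathbb E|u-o_i|^2}{\eta_i}+B_i+C\sum_{b\text{ in stage }i}b^{-2}, \tag{7}$$

where $B_i=96n/H$ for $i<i_0$, and

$$B_i=C_2n^3L\rho_i+Cn\eta_i\min\{2^i,\,D+1\}\qquad\text{for }i\ge i_0.$$

For $i\ge1$, convexity of the squared norm gives

$$\frac{2|u-o_i|^2}{\eta_i}=\frac H2\,2^{i-1}|u-o_i|^2\le\frac H2Y_{i-1}.$$

So when we sum (7) over the stages, each distance term is cancelled by the preceding stage. The distance term of stage $0$ is at most $H/4\le1/2$.

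It remains to sum the $B_i$. Since $\rho_i\le C\sqrt{n/2^i}/H$, the choice of $i_0$ gives $\sum_{i\ge i_0}n^3L\rho_i\le Cn/H$. Also,

$$\sum_{i\ge0}n\eta_i\min\{2^i,D+1\}=\frac{8n}H\sum_{i\ge0}\min\Big\{1,\frac{D+1}{2^i}\Big\}\le\frac{Cn}H\ln(2+D).$$

The first $i_0\le C\ln(nL)$ stages contribute $96ni_0/H$. The remaining constant is absorbed because $n/H\ge1/2$. Undoing the normalization gives the following.

**Theorem 12.** *For $H$-strongly convex $G$-Lipschitz losses with deviation $D$, the algorithm of this section, which knows neither $D$ nor $T$, has expected regret at most*

$$C\,\frac{nG^2}H\ln\Big(\frac{2nR}r+\frac D{G^2}\Big),$$

*where $C$ is an absolute constant.*

The deviation entered the proofs only through (5). Theorems 10 and 12 therefore also hold with $D$ replaced by $\mathbb E\sum_b|\nabla f_{2b}(y_b)-\nabla f_{2b-1}(y_b)|^2$, which is at most $D$ and counts changes only along the player's trajectory.

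## Appendix A. Proof of Proposition 1

Let $\hat f=f-f(y)$, so that $|\hat f|\le2$. On the convex set $\{(x,s):s\ge\gamma(x)\}$, define

$$p(x,s)=s\hat f(x/s)+3(s-1).$$

This is a perspective function plus an affine one, so it is jointly convex. It is $1$-Lipschitz in $x$ for fixed $s$. For $s'>s\ge\gamma(x)$,

$$|s'\hat f(x/s')-s\hat f(x/s)|\le2(s'-s)+s|x|\Big(\frac1s-\frac1{s'}\Big)\le3(s'-s).$$

Hence $p$ is nondecreasing and $6$-Lipschitz in $s$. It follows that $F(x)=\min_{s\ge\gamma(x)}p(x,s)$, which is convex.

The function $\gamma$ is $(1/r)$-Lipschitz. Comparing two points $x,x'$ at $s=\max\{\gamma(x),\gamma(x')\}$ gives

$$|F(x)-F(x')|\le(1+6/r)|x-x'|\le L|x-x'|.$$

Finally, $F(x)-\hat f(\pi(x))=(\gamma(x)-1)(\hat f(\pi(x))+3)$. This is nonnegative, and it vanishes on $\mathcal K$. ∎

## Appendix B. Proof of Proposition 2

The cube $[-\alpha,\alpha]^n$ lies in $(\delta r/2)\mathbb B$, and $(1-\delta)x+\delta r\mathbb B\subseteq\mathcal K$. This gives the two geometric claims. A convex function is differentiable almost everywhere, so $\nabla f(y)$ exists almost surely.

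Let $\mathbf e_i$ be the standard basis vectors. Since $\sqrt n\,h\le\delta r/2$, we can define

$$\chi=\frac1h\sum_{i=1}^n\big(f(y+\sqrt n\,h\mathbf e_i)+f(y-\sqrt n\,h\mathbf e_i)-2f(y)\big).$$

The remainder $f(y+w)-f(y)-\langle\nabla f(y),w\rangle$ is convex and nonnegative in $w$. The ball $h\mathbb B$ lies in the convex hull of the points $\pm\sqrt n\,h\mathbf e_i$, so the remainder is at most $h\chi$ on this ball. The error of $\operatorname{sl}(f,p)$ is therefore at most $\chi|p|$. It is also at most $2|p|$, so we take $\zeta_f=\min\{\chi,2\}$.

To bound $\mathbb E\chi$, fix all coordinates of $y$ except the $i$th, and let $q$ be the resulting function of one variable. Its moving average over intervals of length $2\alpha$ has derivative $(q(t+\alpha)-q(t-\alpha))/(2\alpha)$, which is $(1/\alpha)$-Lipschitz in $t$. So the expected second difference with step $\sqrt n\,h$ is at most $nh^2/\alpha$. Summing over $i$ gives $\mathbb E\chi\le n^2h/\alpha=\delta$. ∎

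## Appendix C. Proof of Proposition 3

**(a)** Since $\psi$ is convex and $\psi(0)=0$, the ratio $\psi(sw)/s$ is nondecreasing in $s$. Hence so is $m$.

Let $z_1,\dots,z_{16}$ be independent standard Gaussian vectors with average $\bar z$. Then $4\bar z$ is standard Gaussian, and the differences $z_i-\bar z$ are jointly independent of $\bar z$. Condition on $\bar z$, and let $p$ be a subgradient of $\psi$ at $4s\bar z$. Then $\psi(4sz_i)\ge\psi(4s\bar z)$ whenever $\langle p,z_i-\bar z\rangle\ge0$.

If $p\ne0$, the four variables $\langle p,z_i-\bar z\rangle/|p|$ with $i\le4$ are centered Gaussian with the nonsingular covariance $I_4-\frac1{16}\mathbf 1\mathbf 1^\top$. They are all nonnegative with some absolute probability $c>0$. If $p=0$, the four inequalities always hold. Since $\psi\ge0$,

$$c\,\mathbb E\,\psi(4s\bar z)^4\le\mathbb E\prod_{i=1}^4\psi(4sz_i)=\big(4s\,m(4s)\big)^4.$$

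This is the first moment bound.

For the second, let $e$ be the sign vector of $z$, so that $\mathbb E[z\mid e]=\sqrt{2/\pi}\,e$. The function $\psi$ is nondecreasing along rays, and $2\sqrt{2/\pi}\ge1$. Jensen's inequality thus gives $\psi(se)\le\mathbb E[\psi(2sz)\mid e]$. Hence $\|\psi(se)\|_4\le\|\psi(2sz)\|_4\le Cs\,m(8s)$.

**(b)** Gaussian integration by parts gives

$$N(s)=\mathbb E_{\mathcal N}[\nabla\varphi(sz)z^\top],\qquad \bar a(s)=\mathbb E_{\mathcal N}[(k/2)\nabla\varphi(sz)].$$

By its definition, $N(s)/s$ is the Hessian at $0$ of the convex function $w\mapsto\mathbb E_{\mathcal N}\varphi(w+sz)$. So $N(s)$ is symmetric and positive semidefinite. By convexity, $\operatorname{tr}N(s)=\mathbb E_{\mathcal N}\langle\nabla\psi(sz),z\rangle\ge m(s)$.

**(c)** By convexity of $\psi$,

$$\langle\nabla\varphi(sz),sz\rangle-\varphi(sz)=\langle\nabla\psi(sz),sz\rangle-\psi(sz)\le\psi(2sz).$$

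The tangent plane of $\varphi$ at $sz$ therefore gives

$$\varphi(w)\ge\langle\nabla\varphi(sz),w\rangle-\psi(2sz).$$

For a unit vector $\theta$, the weight $k/2+\langle z,\theta\rangle/\sqrt n$ lies in $[0,k]$ and has Gaussian mean $1$. Averaging the last inequality with this weight yields

$$\varphi(w)\ge\langle\bar a(s),w\rangle+\langle\theta,N(s)w\rangle/\sqrt n-\mathbb E_{\mathcal N}[k\,\psi(2sz)].$$

The last expectation is at most $Cs\,m(8s)$, by Cauchy–Schwarz and (a). Maximizing over $\theta$ completes the proof. ∎

## Appendix D. Proof of Lemma 4

We use induction over the blocks. At the start of a block, we have $Q\succ0$, $Z\in\mathcal C$, $|Z-Z_0|<\rho/2$, and $\Gamma+W(P)<1$. The last condition gives $\|P\|\le2$.

The conditions on $Z$ give $Z=s\tilde x$ with $s>1/2$ and $s|x-x_0|<\rho/2$. So $|x-x_0|<\rho$, and $I\preceq JJ^\top\preceq2I$. Consequently,

$$\|Q\|^{-1}I\preceq S^2\preceq4I.$$

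Thus $|v|,|v'|\le2\sqrt n$, and $\varphi$ is $2L$-Lipschitz. This gives $|\xi|\le12L|z|/k^2$. Using $\|zz^\top-I\|_F\le nk$ and $2|z|\le\sqrt n\,k$, we obtain

$$|g|\le2n+6Ln\le7Ln,\qquad \|M\|_F\le6\tau Ln^{3/2}=2Ln\eta/\rho.$$

By (2) and $c_1\le1/10$, we get $\|M\|_F\le1/2$ and $2\eta^2|g|^2/\rho^2\le1$. Hence $\Gamma_+\le2$.

The identities for $OO^\top$ and $Q_+$ follow by substitution. Since $\|O^\top MO\|\le1/2$, we have $Q_+\succeq Q/2\succeq I/4$. In particular, $Q_+\succ0$. ∎

## Appendix E. Proof of Lemma 5

We first record two facts about the random scale. Increasing $j$ by one doubles $\sigma$ and divides its probability by $8$. Also, $\mathbb E\,4^j=7/4$. Therefore

$$\mathbb E_b\,m(8\sigma)^2\le8^3\mu^2,\qquad \mathbb E_b\sigma^2\le C(\beta\nu+\delta)^2. \tag{8}$$

For fixed $\sigma$, the definition of $\mathcal T$, Cauchy–Schwarz, and Proposition 3(a) give

$$\mathbb E_{z\sim\mathcal T}[\xi^2k^3]=\frac\kappa{\sigma^2}\mathbb E_{\mathcal N}[k\,\varphi(\sigma z)^2]\le C\big(|a'|^2+m(4\sigma)^2\big).$$

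By (4), $|a'|=\|\langle a',e\rangle\|_2\le\nu+\sqrt\Delta+\zeta$. Together with (8), this gives $\mathbb E_b[\xi^2k^3]\le C\Psi$. The two moment bounds now follow from

$$|\xi(k-2/n)z|^2\le n\xi^2k^3,\qquad \|M\|_F^2\le\tau^2n^2\xi^2k^3,\qquad \mathbb E_bv'^2\le2\nu^2+2\Delta.$$

Next, the factor $\kappa/k^2$ in $\xi$ cancels the density of $\mathcal T$. Hence

$$\bar M=\frac\tau3\,\mathbb E_bN(\sigma)\succeq0,\qquad \bar g=\mathbb E_b\big[(v+\tfrac23v')e\big]+\tfrac13\mathbb E_b\bar a(\sigma). \tag{9}$$

Fix $\sigma$ and write $N=N(\sigma)$. By Proposition 3(b) and the chain rule,

$$\operatorname{tr}(S^{-1}N)=\mathbb E_{\mathcal N}\langle\nabla F(y+\sigma Sz),z\rangle\le L\sqrt n.$$

Since $N\succeq0$, Cauchy–Schwarz in an eigenbasis of $S$ gives

$$m(\sigma)^2\le(\operatorname{tr}N)^2\le\operatorname{tr}(S^{-1}N)\operatorname{tr}(SN)\le L\sqrt n\,\operatorname{tr}(SN).$$

Averaging over $\sigma$ and using (9) proves the last claim. ∎

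## Appendix F. Proof of Lemma 6

The function $\psi$ is $4L$-Lipschitz, so $\mu\le4L\sqrt n$. By (8) and Cauchy–Schwarz,

$$\mathbb E_b[\sigma\,m(8\sigma)]\le C\beta\nu\mu+CL\sqrt n\,\delta. \tag{10}$$

We need a similar bound for the Descend move. Its length and direction are dependent, and the heavy tail of $2^j$ lets us handle this.

**Lemma 13.** $\mathbb E_b\,\psi(-\beta ve)\le C\beta\nu\mu+4\beta L\sqrt n\,\zeta$.

**Proof.** If $\nu\le\zeta$, the Lipschitz bound on $\psi$ suffices. So suppose that $\nu>\zeta$.

By (4), $|a|\le2\nu$. Since $\mathbb E\langle a,e\rangle^4\le3|a|^4$, we get $\|v\|_4\le3^{1/4}|a|+\zeta\le4\nu$. The Paley–Zygmund inequality then gives $\Pr[|v|\ge\nu/2]\ge c$ for an absolute $c>0$.

For $i\ge0$, put $s_i=2^i\beta\nu$. If $|v|\ge\nu/2$ and $j\ge i+1$, then $\sigma\ge s_i$. So $\Pr[\sigma\ge s_i]\ge c\,8^{-i-1}$. Since $m$ is nondecreasing,

$$m(s_i)\le C\,2^{3i/2}\mu.$$

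Let $E_0=\{|v|\le\nu\}$, and let $E_i=\{2^{i-1}\nu<|v|\le2^i\nu\}$ for $i\ge1$. The fourth moment bound gives $\Pr[E_i]\le C2^{-4i}$. On $E_i$, we have $\psi(-\beta ve)\le\psi(s_ie)+\psi(-s_ie)$. By Hölder's inequality and Proposition 3(a),

$$\mathbb E_b\psi(-\beta ve)\le C\sum_{i\ge0}\Pr[E_i]^{3/4}s_i\,m(s_{i+3})\le C\beta\nu\mu\sum_{i\ge0}2^{-3i+i+3i/2}\le C\beta\nu\mu.\qquad∎$$

Call a term *negligible* if it is at most

$$CL\sqrt n\,(1+\beta)(1+\|Q\|)(\delta+\zeta).$$

By (4) and the choice of $\delta$, this quantity has expectation at most $C/b^2$ given the past. Below, $\varepsilon$ denotes a negligible term. We split $\mathcal R_b$ by adding and subtracting $f(y)+f'(y)$.

**The player's loss compared with $y$.** A round that measures a slope costs at most $h\le\delta$ more than playing $y$.

By Proposition 1, Probe costs at most $\frac12\varphi(\sigma z)$ more than playing $y$. The distribution $\mathcal T$ is symmetric, so for fixed $\sigma$,

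$$\mathbb E_{z\sim\mathcal T}\,\varphi(\sigma z)=\mathbb E_{\mathcal N}[k^2\psi(\sigma z)]/\kappa\le C\sigma\,m(4\sigma).$$

By (10), the expected extra cost of Probe is at most $C\beta\nu\mu+\varepsilon$.

By Proposition 1 again, the extra cost of Descend is at most

$$\varphi(-\beta ve)=-\beta v\langle a',e\rangle+\psi(-\beta ve).$$

By (4), $\|v-\langle a',e\rangle\|_2\le\sqrt\Delta+\zeta$. Therefore

$$\mathbb E_b[v\langle a',e\rangle]\ge\nu^2-\nu(\sqrt\Delta+\zeta)\ge\nu^2/2-\Delta-\zeta^2.$$

Each move has probability $1/3$, and $\beta\zeta^2$ is negligible. With Lemma 13, we obtain

$$\mathbb E_b[\text{loss in block }b]-f(y)-f'(y)\le-\frac\beta6\nu^2+\frac\beta3\Delta+C\beta\nu\mu+\varepsilon. \tag{11}$$

**The point $y$ compared with $u$.** Since $|x-y|\le2\delta$, the tangent planes at $y$ give

$$f(y)-f(u)+\frac H2|y-u|^2\le-\langle a,w\rangle+2\delta,\qquad f'(y)-f'(u)\le-\langle a',w\rangle+2\delta.$$

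We also have $\varphi(w)=F(u+y-x)\le f'(u)-f'(y)+2L\delta$. Apply Proposition 3(c) at $s=\sigma$ and average over $\sigma$. By (9), (10), and Jensen's inequality,

$$f'(y)-f'(u)\le-\langle\mathbb E_b\bar a(\sigma),w\rangle-\frac{3|\bar Mw|}{\tau\sqrt n}+C\beta\nu\mu+\varepsilon.$$

Add these three inequalities with weights $1$, $2/3$, and $1/3$. The coordinates of $e$ are orthonormal random variables, so (4), (9), and Bessel's inequality give

$$\big|\bar g-a-\tfrac23a'-\tfrac13\mathbb E_b\bar a(\sigma)\big|\le2\zeta.$$

Since $|w|\le2\|Q\|^{1/2}$, this difference contributes a negligible term. Thus

$$f(y)+f'(y)-f(u)-f'(u)+\frac H2|y-u|^2\le-\langle\bar g,w\rangle-\frac{|\bar Mw|}{\tau\sqrt n}+C\beta\nu\mu+\varepsilon. \tag{12}$$

Finally, add (11) and (12). Use $C\nu\mu\le\nu^2/12+3C^2\mu^2$, and substitute $\nu^2=\Psi-\Delta-\mu^2-\zeta^2$. This gives the lemma. ∎

## Appendix G. Proof of Lemma 7

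Let $d=|u-x_0|=|\tilde u-Z_0|$. We mark the state at the end of the run with a star.

**The iterate.** By (3), $Q_+Z=QZ$. The vector $\hat g=J^\top S^{-1}g$ satisfies

$$\langle\hat g,Z\rangle=0,\qquad \langle\hat g,\tilde u\rangle=\langle g,w\rangle,\qquad \hat g^\top Q_+^{-1}\hat g\le2\,\hat g^\top P\hat g=2|g|^2.$$

Projection onto a closed convex cone does not increase the norm, and it does not decrease the inner product with any point of the cone. Hence

$$\langle Z_+,\tilde u\rangle_{Q_+}\ge\langle Z,\tilde u\rangle_Q-\eta\langle g,w\rangle,\qquad |Z_+|_{Q_+}^2\le|Z|_Q^2+2\eta^2|g|^2.$$

Summing over the run gives

$$-\eta\sum\langle g,w\rangle\le\langle Z_*,\tilde u\rangle_{Q_*}-\rho^2,\qquad |Z_*|_{Q_*}^2\le\rho^2(1+\Gamma_*)\le3\rho^2. \tag{13}$$

**The comparator.** Define the concave differentiable function

$$\Lambda(s)=\begin{cases}s/2,&0\le s\le36\rho^2,\\ 6\rho\sqrt s-18\rho^2,&s>36\rho^2.\end{cases}$$

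It satisfies $\Lambda(s)\le s/2$ and $0\le\Lambda'(s)\le3\rho/\sqrt s$.

In each block, $|\tilde u|_{Q_+}^2=|\tilde u|_Q^2+w^\top Mw$, and $|w|=|OQ^{1/2}\tilde u|\le|\tilde u|_Q$. By concavity,

$$\mathbb E_b\Lambda(|\tilde u|_{Q_+}^2)-\Lambda(|\tilde u|_Q^2)\le\Lambda'(|\tilde u|_Q^2)\,w^\top\bar Mw\le3\rho|\bar Mw|.$$

Therefore

$$\mathbb E\,\Lambda(|\tilde u|_{Q_*}^2)\le\frac{\rho^2+d^2}2+3\rho\,\mathbb E\sum|\bar Mw|. \tag{14}$$

Put $q=|\tilde u|_{Q_*}$ and $V=\min\{|Z_*-\tilde u|_{Q_*}^2,\ \rho^2\}$. We claim that

$$\langle Z_*,\tilde u\rangle_{Q_*}\le\tfrac12|Z_*|_{Q_*}^2+\Lambda(q^2)-\tfrac12V. \tag{15}$$

For $q\le6\rho$, this follows by expanding $|Z_*-\tilde u|_{Q_*}^2$. For $q>6\rho$, the left side is at most $2\rho q$ by (13), while $\Lambda(q^2)\ge2\rho q+6\rho^2$.

Combine (13), (14), and (15), and note that $3\rho/\eta=1/(\tau\sqrt n)$. The left side of the lemma is then at most

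$$\frac{d^2+\rho^2\,\mathbb E\Gamma_*-\mathbb EV}{2\eta}. \tag{16}$$

**The first halting condition.** Let $A_1$ be the event $|Z_*-Z_0|\ge\rho/2$. Since $Q_*\succeq I/4$, on $A_1$ we have

$$\rho^2/4\le8|Z_*-\tilde u|_{Q_*}^2+2d^2.$$

It follows that

$$\mathbb EV\ge\frac{\rho^2}{32}\Pr[A_1]-\frac{d^2}4. \tag{17}$$

**The second halting condition.** Let $A_2$ be the event $\Gamma_*+W(P_*)\ge1$. In one block, put $\tilde M=O^\top MO$ and $X=(I+\tilde M)^{-1}-I$. By Lemma 4, the matrix $P_+=Q_+^{-1}$ satisfies

$$P_+-P=P^{1/2}XP^{1/2},\qquad X\preceq-\tilde M+2\tilde M^2,\qquad \|X\|_F\le2\|M\|_F. \tag{18}$$

The quantity $W(P)$ is the squared Frobenius distance from $P$ to $\{A:A\preceq I\}$, and the nearest point is $P-(P-I)_+$. Measuring the distance from $P_+$ to that same point gives

$$W(P_+)\le W(P)+2\operatorname{tr}\big((P-I)_+(P_+-P)\big)+\|P_+-P\|_F^2.$$

Now use (18), together with $\bar M\succeq0$, $\|P\|\le2$, and $0\preceq(P-I)_+\preceq I$. We get

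$$\mathbb E_bW(P_+)\le W(P)+24\,\mathbb E_b\|M\|_F^2.$$

Both $W$ and $\Gamma$ start at zero, and $\tau^2n^2=n\eta^2/(9\rho^2)$. Markov's inequality and Lemma 5 therefore give

$$\Pr[A_2]\le\mathbb E[\Gamma_*+W(P_*)]\le\frac{Cn\eta^2}{\rho^2}\,\mathbb E\sum\Psi. \tag{19}$$

Substitute (17) into (16), and use $\Pr[A_1]\ge\Pr[\text{halt}]-\Pr[A_2]$. Bounding both $\mathbb E\Gamma_*$ and $\Pr[A_2]$ by (19) proves the lemma. ∎

## Appendix H. Proof of Lemma 8

We use the potential $\operatorname{tr}P^{1/2}$ of Cai et al. (2026). It is nonnegative and starts at $n+1$. It is concave in $P$, with gradient $\frac12P^{-1/2}$. So (18) gives

$$\mathbb E_b\operatorname{tr}P_+^{1/2}\le\operatorname{tr}P^{1/2}-\tfrac12\operatorname{tr}\big(OP^{1/2}O^\top\bar M\big)+\sqrt2\,\mathbb E_b\|M\|_F^2.$$

The function $t^{3/2}$ is operator convex on $[0,\infty)$ and vanishes at $0$. The operator Jensen inequality (Bhatia, 1997, Chapter V) thus gives

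$$(APA^\top)^{3/2}\preceq AP^{3/2}A^\top\qquad\text{whenever }\|A\|\le1\text{ and }P\succeq0.$$

Rectangular $A$ is covered by padding with zeros. Taking $A=J/\sqrt2$, we get $JP^{3/2}J^\top\succeq S^3/\sqrt2$. Hence

$$OP^{1/2}O^\top=S^{-1}JP^{3/2}J^\top S^{-1}\succeq S/\sqrt2.$$

Since $\bar M\succeq0$, summing over the run and using Lemma 5 yields

$$\mathbb E\sum\operatorname{tr}(S\bar M)\le C\Big(n+\tau^2n^2\,\mathbb E\sum\Psi\Big).$$

Multiply by $3L\sqrt n/\tau$, apply the last claim of Lemma 5, and substitute $\tau=\eta/(3\rho\sqrt n)$. ∎

## Appendix I. Proof of Lemma 11

Let $g=(v+v')e$. By Proposition 2 and Bessel's inequality,

$$|\mathbb E_bg-\nabla f(y)-\nabla f'(y)|\le\sqrt n\,(\zeta_f+\zeta_{f'}).$$

Given the past, the right side has expectation at most $2/b^2$.

Next, $\mathbb E_bv^2\le2+2n\zeta_f^2$. Given the past, this has expectation at most $2+4n\delta\le6$. The same holds for $v'$, so $\mathbb E[|g|^2\mid\text{past}]\le24n$.

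All four actions of the block are within $\delta$ of $y$, and $|y-x|\le2\delta$. Strong convexity thus gives

$$\mathbb E\Big[\mathcal R_b+\frac H2|y-u|^2\ \Big|\ \text{past}\Big]\le\mathbb E[\langle g,x-u\rangle\mid\text{past}]+C/b^2.$$

As in Zinkevich (2003), the next iterate $x_+$ satisfies

$$\langle g,x-u\rangle\le\frac{|x-u|^2-|x_+-u|^2}{2\eta}+\frac\eta2|g|^2.$$

Summing over the blocks and taking expectations proves the lemma. ∎
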